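\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\la{\lambda}
\newcommand\eps{\varepsilon}
\newcommand\vp{\varphi}
\newcommand\norm[1]{\|#1\|}
\newcommand\ip[2]{\langle #1, #2\rangle}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}

\begin{document}

\title{On lower bounds for the stopping index of inertial Levenberg-Marquardt
type methods under the tangential cone condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leit\~ao, Lorenz, Rabelo and Winkler proved that, under a local tangential cone
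condition, their inertial Levenberg-Marquardt method meets the discrepancy
principle after $O(\delta^{-2})$ steps. This is also the order without inertia.
We show that, if the Lagrange multipliers are bounded away from zero, it cannot
be improved for any cone constant $\eta>0$. The lower bound holds for every
deterministic rule that chooses the multipliers and nonnegative, possibly
unbounded, inertial parameters from a prescribed number of evaluations of the
operator and its derivative per step. Given such a rule and a function of order
$o(\delta^{-2})$, we also construct one ill-posed problem on which the stopping
index exceeds that function along a sequence of noise levels. For inertial
parameters in $[0,1]$, small $\eta$, and suitable values of the multiplier bound
and the discrepancy constant, the best constant in front of $\delta^{-2}$ scales
like $\eta^2$, up to a logarithm. The lower bound of order $\delta^{-2}$ extends
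to the heavy-ball method with arbitrary positive step sizes.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let $X$ and $Y$ be real Hilbert spaces and let $F:X\to Y$ be a nonlinear,
Fr\'echet differentiable operator. We wish to solve $F(x)=y$ from data
$y^\delta$ with
$$
\norm{y^\delta-y}\le\delta ,
$$
where $\delta>0$ is known. If the equation is ill-posed, an iterative method has
to be stopped once the residual is comparable to $\delta$. Its cost is then
measured by the growth of the stopping index as $\delta\to0$. We ask how much
inertia can reduce this growth.

\subsection{State of the art}

\paragraph{The inertial Levenberg-Marquardt (inLM) method}
Building on \cite{AA01,RLM24}, Leit\~ao, Lorenz, Rabelo and Winkler
\cite{LLRW24} added an extrapolation step to the Levenberg-Marquardt (LM)
method. With $x_{-1}=x_0$, $\alpha_0=0$ and $d_k:=x_k-x_{k-1}$, their iteration is
\begin{equation} \label{eq:inLM}
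w_k=x_k+\alpha_kd_k,\qquad
s_k=-(A_k^*A_k+\la_kI)^{-1}A_k^*r_k,\qquad
x_{k+1}=w_k+s_k ,
\end{equation}
where $r_k=F(w_k)-y^\delta$ and $A_k=F'(w_k)$. For a fixed $\tau\ge1$, the
discrepancy principle stops it at
$$
k^*:=\inf\{k\ge0:\ \norm{r_k}\le\tau\delta\} .
$$
They assume a tangential cone condition with constant $\eta<1$ on a ball,
multipliers $\la_k$ between suitable positive bounds, and a large enough $\tau$.
The parameters $\alpha_k\le\alpha<1$ are safeguarded so that
$\sum_k\alpha_k\norm{d_k}<\infty$. Besides convergence results, they obtain
$k^*=O(\delta^{-2})$ \cite[Proposition~2.13]{LLRW24}. The same order holds for
$\alpha_k\equiv0$, although inertia is faster in their experiments.

\paragraph{Inertia and acceleration}
One might suspect that the safeguard is the obstacle. For linear problems,
inertial parameters tending to one give $k^*=O(\delta^{-1})$; see
\cite{Nes83,Gul92} for the underlying schemes and \cite{Neu17,Kin21} for the
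regularization theory of the explicit one. Hubmer and Ramlau analyzed Nesterov's
scheme for nonlinear problems with a locally convex residual functional
\cite{HR18}. Under the cone condition, adaptive rules are known for two-point
gradient methods \cite{HR17} and for the heavy-ball method \cite{JH24}. They
yield regularization methods and save many iterations in numerical tests.

\paragraph{Lower bounds}
The closest results we know come from convex optimization. The heavy-ball method
with constant parameters can cycle \cite{LRP16} and does not accelerate
\cite{GTD25}. For predetermined schedules with momenta in $[0,1)$, Ma and Zhang
\cite{MZ26} bound its last-iterate error below by a multiple of
$k^{-(1+\sqrt5)/2}/\log k$. Vasin and Gasnikov \cite{VG26} treat all linear-span
methods with relative gradient error $\eta$. For objective accuracy $\delta^2$
their lower bound is of order $\delta^{-\pi/(\pi-\arcsin\eta)}$, with an exponent
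that is less than $2$ and tends to $1$ as $\eta\to0$. The last two results rule
out full acceleration but leave room for a better exponent than that of the
gradient method. We know of no earlier lower bound for adaptive inertia under
the cone condition.

\subsection{Contribution}

We keep the hypotheses of \cite{LLRW24} on $F$, including the bound
$\norm{F'}\le C$ on a ball of radius $\rho$, and we keep a lower bound
$\la_k\ge\la>0$. We drop all restrictions on $\alpha_k$ except $\alpha_k\ge0$.
Both parameters may be chosen by any deterministic rule that uses a prescribed,
arbitrarily large, number of evaluations of $F$ and $F'$ per step
(Definition~\ref{def:rule}). We prove the following.

\begin{enumerate}[i)]
\item For every $\eta\in(0,1)$, every rule needs of order $\delta^{-2}$ steps in
the worst case (Theorem~\ref{th:main}). So the optimal exponent jumps from at
most $1$ at $\eta=0$ to $2$ at every $\eta>0$.

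\item No rule achieves a prescribed rate $o(\delta^{-2})$ on all problems, even
with constants that depend on the problem (Theorem~\ref{th:fixed}).

\item Let $\alpha_k\in[0,1]$, $0<\eta\le1/10$, $\tau\ge11$ and $\la=4C^2$. For
small $\delta$, the best worst-case stopping index lies between absolute
multiples of
$$
\frac{\eta^2}{\log(2/\eta)}\,\frac{\la\rho^2}{(\tau\delta)^2}
\qquad\text{and}\qquad
\eta^2\,\frac{\la\rho^2}{(\tau\delta)^2}
$$
(Theorem~\ref{th:main} and Proposition~\ref{prop:upper}).

\item Assertion i) also holds for the heavy-ball method, with no bound on its
positive step sizes (Corollary~\ref{cor:HB}).
\end{enumerate}

In our example the iterates have to travel along a flat valley. Small changes of
the derivative make them circle around its axis. The valley narrows towards the
solution, so this transversal motion pushes them back. The narrowing comes from a
projective map, which preserves lines and therefore respects the cone condition.
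A family of monotone vector fields turns this picture into an inequality that is
preserved by extrapolations of any length.

Answering the evaluations first and fixing the operator afterwards is the
resisting oracle technique of Nemirovski and Yudin \cite{NY83}. Planar rotations
also underlie the examples in \cite{GTD25,VG26}.

\subsection{Outline}
In Section~\ref{sec:model} we construct a model problem and show that finitely
many evaluations cannot distinguish it from an admissible operator.
Section~\ref{sec:bounds} contains the bounds for the stopping index.
Section~\ref{sec:conclusions} discusses their scope.

\section{A model problem} \label{sec:model}

We fix $C,\rho,\la>0$, $\tau\ge1$ and, unless stated otherwise, $\eta\in(0,1)$.
Let $B$ be the closed ball of radius $\rho$ about $x_0$. Our assumptions are:

\begin{enumerate}[({A}1)]
\item $F$ is continuously Fr\'echet differentiable on $X$, and
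$\norm{F'(x)}\le C$ for $x\in B$.
\item $\norm{F(x')-F(x)-F'(x)(x'-x)}\le\eta\norm{F(x')-F(x)}$ for $x,x'\in B$.
\item $F(x^\star)=y$ for some $x^\star$ with $\norm{x^\star-x_0}<\rho/2$.
\item $\la_k\ge\la$ and $\alpha_k\ge0$ for all $k$.
\end{enumerate}
The first three are those of \cite{LLRW24}. The fourth assumption of that paper,
$\la_k>qC^2/(1-q)$ with $q\in(\eta,1)$, is a special case of our bound on $\la_k$.

\begin{defin} \label{def:rule}
A \emph{rule} is a deterministic procedure that outputs
$\la_0,\alpha_1,\la_1,\alpha_2,\dots$, in this order and subject to (A4). It
knows $x_0$, $y^\delta$, $\delta$ and the constants above. It may evaluate the
pair $(F(x),F'(x))$ at adaptively chosen points $x\in X$ and perform any
computation with the answers. Whatever the answers are, it makes at most
$M(k,\delta)$ evaluations before it outputs $\la_k$, where $M$ is an arbitrary
finite function.
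\end{defin}

This covers a priori schedules, the safeguard of \cite{LLRW24}, adaptive
restarts, and backtracking with a capped number of trials. All our examples have
$x_0=0$ and $y^\delta=y=0$. Their spaces $X=Y$ are separable and infinite
dimensional, so they can be identified with $\ell^2$.

\subsection{Description of the model}

The model depends on two numbers $R\in(0,\rho/4]$ and $\sigma>0$. Put
$$
\eps:=\frac\eta8,\qquad \Delta:=\tau\delta,\qquad
\gamma:=\frac{3\Delta}{R},\qquad \mu:=\frac{\eps\Delta}{10\sigma},
$$
and assume that
\begin{equation} \label{eq:param}
2\gamma\le\sigma\le C/2,\qquad 64\sigma^2\le\eps\la .
\end{equation}
For fixed $R$ and $\sigma$, the inequality $2\gamma\le\sigma$ holds for all small
$\delta$.

Let $X=Y=\R\times\CC\times\ell^2\times\ell^2$, regarded as a real Hilbert space.
We denote the components of $x$ by $u(x),z(x),m_1(x),m_2(x)$, and we view $\CC$
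as a subspace of $X$. Set
$$
e:=(1,0,0,0),\qquad x^\star:=Re,\qquad
T:=\operatorname{diag}(\gamma,\sigma,\gamma,2\gamma).
$$
Let $\vp(x):=1-\eps u(x)/\rho$ for $|u(x)|\le\rho$. Extend it to a smooth
function of $u(x)$ with values in $[\frac12,\frac32]$ and derivative bounded by
$\eps/\rho$. Define
$$
G(x):=\frac{T(x-x^\star)}{\vp(x)} .
$$
For $x,x'\in B$ we have $\vp(x)\in[\frac78,\frac98]$ and
\begin{equation} \label{eq:G}
G'(x)v=\frac{Tv+\frac\eps\rho\,u(v)\,G(x)}{\vp(x)},\qquad
G'(x)(x'-x)=\frac{\vp(x')}{\vp(x)}\big(G(x')-G(x)\big).
\end{equation}
Since $\norm{x-x^\star}\le\frac54\rho$ on $B$, it follows that
$\norm{G'}\le\frac32\sigma$ there. The map $G$ is injective on $B$, because
$u(G(x))$ is strictly increasing in $u(x)$ and so determines $\vp(x)$. Finally,
$\norm{G(0)}=3\Delta$, and for all $x\in X$
\begin{equation} \label{eq:near}
\norm{G(x)}\le\Delta\quad\Longrightarrow\quad\norm{x-x^\star}\le R/2 .
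\end{equation}

We keep the values of $G$ but change its derivative. For $\zeta,d\in\CC$ let
\begin{equation} \label{eq:L}
L(\zeta,d):=\max_{|c|=\mu,\ \chi=\pm1}\ \chi\,\ip{i(\zeta-c)}{d}
=|\ip{i\zeta}{d}|+\mu|d| .
\end{equation}
For each $(\zeta,d)$ we select a maximizing pair $(c,\chi)$ such that
\begin{equation} \label{eq:far}
|\zeta+\alpha d-c|\ge\mu\quad\text{for all }\alpha\in\R .
\end{equation}
If $d\ne0$, every maximizer has this property, because
$\chi\ip{i(\zeta+\alpha d-c)}{d}=L(\zeta,d)\ge\mu|d|$. If $d=0$, every pair is a
maximizer, and we take $c$ farthest from $\zeta$.

A \emph{history} of length $k$ is a tuple
$h_k=(\la_0,\alpha_1,\dots,\la_{k-1},\alpha_k)$ that complies with (A4). Its
initial parts are denoted by $h_0,\dots,h_{k-1}$. The set of all histories has
the cardinality of the continuum, and the vectors $(t^n)_n\in\ell^2$, $0<t<1$,
are linearly independent. We can therefore fix a linearly independent family of
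unit vectors $f_h\in\ell^2$, indexed by all histories.

We now define \emph{active} histories, and iterates attached to them, by
recursion. The empty history $h_0$ is active, with $x_0=w_0=d_0=0$. Let $h_k$ be
active, and let $(c_k,\chi_k)$ be the pair selected for $(z(x_k),z(d_k))$. Put
$$
r_k:=G(w_k),\quad \vp_k:=\vp(w_k),\quad n_k:=|z(w_k)-c_k|,\quad
\nu_k:=\chi_k\,i\,\frac{z(w_k)-c_k}{n_k} ,
$$
where $n_k\ge\mu$ by \eqref{eq:far}. Put also
\begin{equation} \label{eq:A}
\xi_k:=(0,-\nu_k,f_{h_k},f_{h_k}),\qquad
E_k:=\frac\eps2\,\ip{\xi_k}{\cdot\,}\,\frac{r_k}{\norm{r_k}},\qquad
A_k:=(I+E_k)\,G'(w_k).
\end{equation}
Then $\norm{E_k}=\frac{\sqrt3}2\eps$ and $\norm{A_k}\le2\sigma$. For each
extension $h_{k+1}=(h_k,\la_k,\alpha_{k+1})$, the formulas \eqref{eq:inLM} with
these $r_k$ and $A_k$ define $s_k$, $x_{k+1}$ and $w_{k+1}$. We call $h_{k+1}$
active if $w_{k+1}\in B$ and $\norm{G(w_{k+1})}>\Delta$.

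The first lemma collects what we need to know about a single step.

\begin{lemma} \label{lem:step}
Let $h_k$ be active and $\la_k\ge\la$. Put $D_k:=r_k+A_ks_k$ and
$v_k:=(I+E_k^*)D_k$. Then:
\begin{enumerate}[a)]
\item $\la_k\vp_ks_k=-\vp_kG'(w_k)^*v_k=-Tv_k-\frac\eps\rho\ip{r_k}{v_k}\,e$,
\ and \ $\la_k\norm{s_k}\le2\sigma\norm{r_k}$;
\item $\norm{v_k-r_k}\le\eps\norm{r_k}$;
\item $\la_k\vp_k\ip{s_k}{\nu_k}\ge\frac14\eps\sigma\norm{r_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
As in \cite[Lemma~2.3]{LLRW24}, the definition of $s_k$ gives
\begin{equation} \label{eq:D}
\la_ks_k=-A_k^*D_k,\qquad D_k=\la_k(A_kA_k^*+\la_kI)^{-1}r_k .
\end{equation}
Together with \eqref{eq:G}, this proves (a). It also gives
$\norm{D_k-r_k}\le4\sigma^2\la^{-1}\norm{r_k}\le\frac\eps{16}\norm{r_k}$. Hence
$$
\norm{v_k-r_k-\tfrac\eps2\norm{r_k}\xi_k}=\norm{(I+E_k^*)(D_k-r_k)}
\le\tfrac\eps8\norm{r_k},
$$
and (b) follows from $\frac{\sqrt3}2+\frac18<1$. Since $\nu_k$ is orthogonal to
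$z(w_k)-c_k$, we have
$$
\ip{r_k}{\nu_k}=\sigma\vp_k^{-1}\ip{c_k}{\nu_k}\le\tfrac87\sigma\mu
\le\tfrac\eps8\Delta\le\tfrac\eps8\norm{r_k}.
$$
Therefore $\ip{v_k}{\nu_k}\le(\frac18-\frac12+\frac18)\eps\norm{r_k}$, and (c)
follows from (a).
\end{proof}

\subsection{Realization by admissible operators}

The operator $A_k$ depends on the history, whereas a derivative depends only on
the point. The two $\ell^2$ components remove this conflict: they store the
history in the point.

\begin{lemma} \label{lem:inj}
Different active histories have different final points $w_k$.
\end{lemma}
\begin{proof}
Let $h_k$ be active. We have $v_k=D_k+\beta_k\xi_k$ with
$\beta_k:=\frac\eps2\ip{r_k}{D_k}/\norm{r_k}$, and $\beta_k>0$ by \eqref{eq:D}.
By \eqref{eq:G} and \eqref{eq:A}, the vector $D_k-Ts_k/\vp_k$ is a multiple of
$r_k$. Inserting this in Lemma~\ref{lem:step}~(a) gives, for $j=1,2$,
$$
m_j(s_k)\ \in\ -\frac{j\gamma\vp_k\beta_k}{\la_k\vp_k^2+j^2\gamma^2}\,f_{h_k}
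+\R\,m_j(w_k).
$$
By induction, $m_j(x_k)$ and $m_j(w_k)$ lie in the span of
$f_{h_0},\dots,f_{h_{k-1}}$. Since
$w_{k+1}=(1+\alpha_{k+1})(w_k+s_k)-\alpha_{k+1}x_k$, the coefficient of $f_{h_k}$
in $m_j(w_{k+1})$ is
$$
-(1+\alpha_{k+1})\,\frac{j\gamma\vp_k\beta_k}{\la_k\vp_k^2+j^2\gamma^2}\ \ne\ 0 .
$$
In particular $w_{k+1}\ne w_0$. By linear independence, $w_{k+1}$ determines
$h_k$ as the longest history in the expansion of $m_1(w_{k+1})$. The quotient of
the two coefficients is $2(\la_k\vp_k^2+\gamma^2)/(\la_k\vp_k^2+4\gamma^2)$, which
is strictly increasing in $\la_k$. So $\la_k$ is determined, and with it
$\beta_k$. Either coefficient then determines $\alpha_{k+1}$.
\end{proof}

We can now define a field of operators $\cA$ on $X$. If $x$ is the final point of
an active history $h_k$, let $\cA(x):=A_k$. At the other points of $B$ let
$\cA(x):=G'(x)$, and outside $B$ let $\cA(x):=0$. A \emph{model run} is the
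iteration \eqref{eq:inLM} with $(G,\cA)$ in place of $(F,F')$, with $x_0=0$,
$y^\delta=0$, and with any parameters that satisfy (A4).

\begin{lemma} \label{lem:exit}
If a model run has $k^*<\infty$, then $k^*\ge1$, the histories
$h_0,\dots,h_{k^*-1}$ are active, and $\norm{w_{k^*}-x^\star}\le R/2$.
\end{lemma}
\begin{proof}
In view of \eqref{eq:near}, it suffices to show that $w_k\in B$ for $k<k^*$.
Suppose that $n<k^*$ is the first index with $w_n\notin B$. As $x_j$ lies on the
segment $[x_{j-1},w_j]$, we have $x_j\in B$ for $j<n$. Since
$w_n=x_{n-1}+(1+\alpha_n)d_n$ and $B$ is convex, the half-line
$w_n+[0,\infty)d_n$ misses $B$. The steps $s_k$ vanish there, so all later $w_k$
remain on this half-line. By \eqref{eq:near} the run never stops, a contradiction.
\end{proof}

\begin{propo} \label{prop:interp}
For every finite set $S\subset X$ there is a $C^\infty$ operator $F$ that
satisfies (A1) -- (A3) with $F(x^\star)=0$, and for which $F=G$ and $F'=\cA$ on
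$S$. Moreover,
\begin{equation} \label{eq:global}
\norm{F'(x)}\le5\sigma(1+\norm{x}/\rho),\qquad x\in X .
\end{equation}
\end{propo}
\begin{proof}
We may assume that $x^\star\in S$. For $p\in S\cap B$ we have
$\cA(p)=(I+E_{G(p)})G'(p)$ with $\norm{E_{G(p)}}\le\eps$. This notation is
unambiguous because $G$ is injective on $B$. For the remaining $b\in G(S)$ put
$E_b:=0$.

Take $t>0$ so small that the closed balls of radius $t$ about the points of
$G(S)$ are disjoint, and those about the points of $S\setminus B$ are disjoint
and at positive distance from $B$. Let $\vartheta$ be smooth on $[0,\infty)$ and
supported in $[0,t)$, with $|\vartheta'|\le1$ and $\vartheta(s)=s$ near $0$. The
map $\Theta(v):=\vartheta(\norm v)\,v/\norm v$ is smooth, equals the identity
near $0$, and satisfies $\norm{\Theta'}\le1$. Define $F:=\Phi\circ G\circ\Gamma$,
where
$$
\Phi(v):=v+\sum_{b\in G(S)}E_b\,\Theta(v-b),\qquad
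\Gamma(x):=x-\sum_{p\in S\setminus B}\Theta(x-p).
$$
Then $F=G$ and $F'=\cA$ on $S$. We have $\norm{\Phi'-I}\le\eps$ and
$\norm{\Gamma'}\le2$ everywhere, and $\Gamma$ is the identity near $B$. Hence
$\norm{F'}\le2\sigma\le C$ on $B$. The bound \eqref{eq:global} follows from
$\norm{\Gamma(x)}\le2\norm x$ and
$\norm{G'(x)}\le2\sigma+4\eps\sigma\norm{x-x^\star}/\rho$.

To prove (A2), let $x,x'\in B$ and $v:=G(x')-G(x)$. Then
$\norm{F(x')-F(x)-v}\le\eps\norm v$. The quotient $\vp(x')/\vp(x)$ is at most
$\frac97$ and differs from $1$ by at most $\frac{16}7\eps$. So \eqref{eq:G} gives
$\norm{F'(x)(x'-x)-v}\le\frac{25}7\eps\norm v$. The left-hand side of (A2) is
therefore at most
$\frac{32}7\eps\norm v\le\frac{256}{49}\eps\norm{F(x')-F(x)}$, and
$\frac{256}{49}\eps\le\eta$.
\end{proof}

\section{Bounds for the stopping index} \label{sec:bounds}

In Sections~\ref{ssec:all} and~\ref{ssec:unit} we show that every model run is
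slow. The main theorems follow in Section~\ref{ssec:main}, and an upper bound is
given in Section~\ref{ssec:upper}. Both lower bounds rest on the next lemma.

\begin{lemma} \label{lem:mono}
Let $W$ be a $\Lambda$-Lipschitz map of a Hilbert space into itself such that
$\ip{W(x')-W(x)}{x'-x}\ge m\norm{x'-x}^2$ for all $x,x'$. If $w=x+\alpha d$,
$x^+=w+s$ and $d^+=x^+-x$, then
$$
\ip{W(x^+)}{d^+}\ \ge\ \alpha\ip{W(x)}{d}+m\norm{d^+}^2+\ip{W(w)}{s}
-\Lambda\big(\norm{d^+}+\norm s\big)\norm s .
$$
\end{lemma}
\begin{proof}
Monotonicity gives
\begin{equation} \label{eq:mono}
\ip{W(x^+)}{d^+}\ge m\norm{d^+}^2+\ip{W(x)}{d^+} .
\end{equation}
Now use $d^+=\alpha d+s$ and $\norm{W(x)-W(w)}\le\Lambda\norm{d^+-s}$.
\end{proof}

\subsection{Arbitrary nonnegative inertia} \label{ssec:all}

We show that each step reduces the squared distance to a point $a$, far behind
the solution, by at most $O(\delta^2)$.

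\begin{propo} \label{prop:all}
Let \eqref{eq:param} hold, put $K:=270\rho/(\eps^3R)$, and assume that
$100K^2\sigma^2\le\la$. Then every model run satisfies
$$
k^*\ \ge\ \exp(-17K)\,(\sigma R/\Delta)^2 .
$$
\end{propo}
\begin{proof}
Assume that $k^*<\infty$, so that Lemma~\ref{lem:exit} applies. Put
$P:=2\rho/\eps$, $a:=Pe$ and $t_*:=4\gamma P/\sigma\ge\mu$. Define
$$
g(t):=K\quad(t\le t_*),\qquad
g(t):=\max\big\{K-\tfrac18\log(t/t_*),\,0\big\}\quad(t>t_*).
$$
With $b:=t_*\exp(8K)$ we have
\begin{equation} \label{eq:b}
g(t)(t+\mu)\le b,\qquad t\ge0 .
\end{equation}
Indeed, the left-hand side is at most $2Kt_*$ for $t\le t_*$, and at most
$2tg(t)=2g(t)\exp(-8g(t))\,b$ for $t>t_*$. For $k<k^*$ consider the vector field
$$
W_k(x):=x-a+\chi_k\,g(|z(x)|)\,i\,(z(x)-c_k).
$$
Its last term is a Lipschitz function of $z=z(x)$ and is smooth off two circles.
Its derivative is the skew map $\chi_kg(|z|)\,i$ plus a map of norm
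$|g'(|z|)|\,|z-c_k|\le\frac14$. Integration along segments shows that
Lemma~\ref{lem:mono} applies to $W_k$ with $m=\frac34$ and $\Lambda=2K$.
\smallskip

\noindent{\bf Step 1: the step $s_k$ points along $W_k$.}
We have $T(w_k-a)=\vp_kr_k-\gamma(P-R)e$ and
$\frac\eps\rho u(w_k-a)=-1-\vp_k$. So \eqref{eq:G} gives
$$
\vp_kG'(w_k)(w_k-a)=-r_k-\gamma(P-R)e .
$$
From Lemma~\ref{lem:step} and $n_k\ge\mu$ we obtain
$$
\la_k\vp_k\ip{W_k(w_k)}{s_k}\ \ge\ \norm{r_k}
\Big[\tfrac78\norm{r_k}-\tfrac98\gamma P+\tfrac14\eps\sigma\mu\,g(|z(w_k)|)\Big].
$$
The bracket is at least $\frac12\norm{r_k}$. This is clear if
$\norm{r_k}\ge3\gamma P$. Otherwise $|z(w_k)|\le\vp_k\norm{r_k}/\sigma\le t_*$,
and the last term in the bracket equals
$\frac14\eps\sigma\mu K=\frac98\gamma P$. Since
$\norm{s_k}^2\le\norm{r_k}^2/(25K^2\la_k)$ by Lemma~\ref{lem:step}~(a), we
conclude that
\begin{equation} \label{eq:along}
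\ip{W_k(w_k)}{s_k}\ \ge\ \tfrac49\la_k^{-1}\norm{r_k}^2\ \ge\ 10K^2\norm{s_k}^2 .
\end{equation}

\noindent{\bf Step 2: an invariant inequality.}
For $k\le k^*$ let
$$
\Psi_k:=\ip{x_k-a}{d_k}+g(|z(x_k)|)\,L\big(z(x_k),z(d_k)\big).
$$
Let $k<k^*$. The choice of $(c_k,\chi_k)$ gives $\Psi_k=\ip{W_k(x_k)}{d_k}$.
Since $L$ is a maximum and $g\ge0$, we also have
$\Psi_{k+1}\ge\ip{W_k(x_{k+1})}{d_{k+1}}$. We combine Lemma~\ref{lem:mono} with
\eqref{eq:along} and
$2K\norm{d_{k+1}}\norm{s_k}\le\frac18\norm{d_{k+1}}^2+8K^2\norm{s_k}^2$ to get
$$
\Psi_{k+1}\ \ge\ \alpha_k\Psi_k+\tfrac58\norm{d_{k+1}}^2 .
$$
As $\Psi_0=0$ and $\alpha_k\ge0$, it follows that $\Psi_k\ge\frac58\norm{d_k}^2$.
By \eqref{eq:L} and \eqref{eq:b},
\begin{equation} \label{eq:inv}
\ip{x_k-a}{d_k}\ \ge\ \tfrac58\norm{d_k}^2-b\norm{d_k},\qquad k\le k^* .
\end{equation}

\noindent{\bf Step 3: counting the steps.}
For $k\le k^*$, inequality \eqref{eq:inv} yields
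\begin{align*}
\norm{x_k-a}^2-\norm{x_{k-1}-a}^2&=2\ip{x_k-a}{d_k}-\norm{d_k}^2
\ge\tfrac14\norm{d_k}^2-2b\norm{d_k}\ge-4b^2,\\
\norm{w_k-a}^2-\norm{x_k-a}^2&\ge\alpha_k^2\norm{d_k}^2-2b\alpha_k\norm{d_k}\ge-b^2 .
\end{align*}
On the other hand, $\norm{x_0-a}=P$ and $\norm{w_{k^*}-a}\le P-R/2$. Hence
$5k^*b^2\ge PR/2$. Inserting $b=12\Delta P\exp(8K)/(\sigma R)$ gives
$$
k^*\ \ge\ \frac{R}{1440P}\,\exp(-16K)\,(\sigma R/\Delta)^2 .
$$
The claim follows because $1440P/R\le K\le\exp K$.
\end{proof}

\subsection{Inertial parameters in $[0,1]$} \label{ssec:unit}

For $\alpha_k\le1$ the constant is much better. The reason is that the
transversal motion grows exponentially while the forward speed grows at most
linearly.

\begin{propo} \label{prop:unit}
Let $R=\rho/4$, $K:=16/\eps$ and $\sigma=\sqrt\la/(25K)$, and let
\eqref{eq:param} hold. Then every model run with $\alpha_k\in[0,1]$ satisfies
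$$
k^*\ \ge\ \frac{10^{-7}}{K^2\log K}\ \frac{\la\rho^2}{\Delta^2} .
$$
\end{propo}
\begin{proof}
Assume that $k^*<\infty$. Note that $K\ge128$ and $\gamma\rho=12\Delta$. Put
$$
t_k:=\la/\la_k\le1,\qquad \kappa:=\frac1{150K^2},\qquad
q_*:=\frac{\eps\Delta^2}{25\la},\qquad p_*:=\frac{2\gamma^2\rho}{\la} .
$$
For $k<k^*$ we abbreviate $\zeta=z(w_k)$, $s'=z(s_k)$, $d'=z(d_{k+1})$ and
$Q=\sigma n_k\norm{r_k}/(\vp_k\la_k)$.
\smallskip

\noindent{\bf Step 1: estimates in the plane.}
We have $|\zeta|\le2n_k$, \ $n_k\le|\zeta|+\mu$, \
$\Delta=10\sigma\mu/\eps<\norm{r_k}$, \ and \
$\sigma|\zeta|\le\vp_k\norm{r_k}\le\sigma|\zeta|+30\Delta$. These imply
\begin{equation} \label{eq:nr}
\sigma n_k\le\tfrac87\norm{r_k},\qquad \eps\norm{r_k}\le344\,\sigma n_k,\qquad
Q\ge\max\big\{\tfrac79\sigma^2n_k^2/\la_k,\ 2q_*t_k\big\}.
\end{equation}
By Lemma~\ref{lem:step}, $\la_k\vp_ks'=-\sigma z(v_k)$, and $|z(v_k)|$ is bounded
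both by $\frac98\norm{r_k}$ and by $|z(r_k)|+\eps\norm{r_k}\le350\,\sigma n_k$.
Using the first bound, the second bound, and their product, we get
\begin{equation} \label{eq:sprime}
|\zeta|\,|s'|\le\tfrac94Q,\qquad |s'|\le n_k,\qquad
K^2|s'|^2\le450K^2\sigma^2\la^{-1}Q\le\tfrac34Q .
\end{equation}

\noindent{\bf Step 2: growth of the transversal motion.}
For $k\le k^*$ let
$$
V_k:=\ip{z(x_k)}{z(d_k)}+K\,L\big(z(x_k),z(d_k)\big).
$$
For $k<k^*$ apply Lemma~\ref{lem:mono} in $\CC$ to $W(z):=z+\chi_kKi(z-c_k)$,
with $m=1$ and $\Lambda=\sqrt{1+K^2}$. As before, $V_k=\ip{W(z(x_k))}{z(d_k)}$
and $V_{k+1}\ge\ip{W(z(x_{k+1}))}{d'}$. Lemma~\ref{lem:step}~(c) and
\eqref{eq:sprime} give
$\ip{W(\zeta)}{s'}\ge(\frac14K\eps-\frac94)Q=\frac74Q$. Moreover,
$\Lambda(|d'|+|s'|)|s'|\le\frac12|d'|^2+K^2|s'|^2$. Therefore
\begin{equation} \label{eq:V}
V_{k+1}\ \ge\ \alpha_kV_k+\tfrac12|d'|^2+Q .
\end{equation}
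In particular all $V_k$ are nonnegative. From $|z(x_{k+1})|+\mu\le4n_k$ we get
$V_{k+1}\le5Kn_k|d'|$. Together with $V_{k+1}\ge\frac12|d'|^2$, this shows that
\begin{equation} \label{eq:Vup}
V_{k+1}\le50K^2n_k^2 .
\end{equation}
It also shows, by \eqref{eq:nr}, that
$$
\tfrac12|d'|^2+\tfrac12Q\ \ge\ |d'|\sqrt Q\ \ge\
\frac{\sigma V_{k+1}}{6K\sqrt{\la_k}}\ \ge\ \kappa t_kV_{k+1} .
$$
So \eqref{eq:V} gives $(1-\kappa t_k)V_{k+1}\ge\alpha_kV_k+q_*t_k$, and hence
\begin{equation} \label{eq:growth}
V_{k+1}\ \ge\ \exp(\kappa t_k)\,(\alpha_kV_k+q_*t_k).
\end{equation}

\noindent{\bf Step 3: the forward step.}
By Lemma~\ref{lem:step},
$$
\la_k\vp_k\,u(s_k)\ \le\ \gamma|u(r_k)|+\eps\gamma\norm{r_k}
-\frac{7\eps}{8\rho}\norm{r_k}^2 .
$$
Here $|u(r_k)|\le\frac{10}7\gamma\rho$, and the last two terms add up to at most
$\gamma^2\rho/28$. Thus $u(s_k)\le p_*t_k$. If $u(s_k)>0$, the same inequality
with $|u(r_k)|\le\norm{r_k}$ forces $\norm{r_k}\le\frac97\gamma\rho/\eps$. Then
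$\sigma n_k\le18\Delta/\eps$ by \eqref{eq:nr}, and \eqref{eq:Vup} gives
\begin{equation} \label{eq:cut}
u(s_k)>0\quad\Longrightarrow\quad V_{k+1}\le62000\,K^7q_*\le K^{10}q_* .
\end{equation}

\noindent{\bf Step 4: the forward speed is bounded.}
Let $\omega_k:=\max\{u(d_k),0\}/p_*$, so that
$\omega_{k+1}\le\alpha_k\omega_k+t_k$. The function
$H(t):=(\exp(\kappa t)-1)/\kappa$ is increasing and convex, with $H(0)=0$. Since
$\alpha_k\in[0,1]$,
$$
H(\omega_{k+1})\le\exp(\kappa t_k)H(\alpha_k\omega_k)+H(t_k)
\le\exp(\kappa t_k)\big(\alpha_kH(\omega_k)+t_k\big).
$$
Comparison with \eqref{eq:growth} shows by induction that
$q_*H(\omega_k)\le V_k$ for $k\le k^*$.

If $u(s_k)\le0$, then $\omega_{k+1}\le\omega_k$. Otherwise \eqref{eq:cut} gives
$\exp(\kappa\omega_{k+1})\le1+\kappa K^{10}\le K^8$. Consequently
$\omega_k\le1200K^2\log K$ for all $k\le k^*$. By Lemma~\ref{lem:exit},
$$
\rho/8\ \le\ u(w_{k^*})\ \le\ 2k^*p_*\cdot1200K^2\log K .
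$$
Since $p_*=288\Delta^2/(\la\rho)$, the claim follows.
\end{proof}

\subsection{Main results} \label{ssec:main}

\begin{theorem}[Worst case] \label{th:main}
There are absolute constants $C_1,C_2>0$ with the following property. Given
$\eta\in(0,1)$, $C,\rho,\la>0$ and $\tau\ge1$, there is $\delta_0>0$ such that,
for all $\delta\in(0,\delta_0]$:
\begin{enumerate}[a)]
\item For every rule there is a $C^\infty$ operator satisfying (A1) -- (A3) on
which, with $y^\delta=y$,
$$
k^*\ \ge\ \exp(-C_1\eta^{-3})\ \frac{\min\{\la,C^2\}\,\rho^2}{(\tau\delta)^2} .
$$
\item For every rule that keeps $\alpha_k\in[0,1]$ there is such an operator on
which
$$
k^*\ \ge\ \frac{C_2}{\log(2/\eta)}\ \frac{\min\{\eta^2\la,C^2\}\,\rho^2}{(\tau\delta)^2} .
$$
\item For every finite set of real numbers there is one such operator on which
the bound in (a) holds for all parameter sequences that satisfy (A4) and take
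values in this set. The same is true of the bound in (b) for sequences with
$\alpha_k\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) we use Proposition~\ref{prop:all} with $R=\rho/4$, $K=1080/\eps^3$ and
$\sigma=\min\{C,\sqrt\la\}/(10K)$. For (b) we replace $\la$ by
$\min\{\la,C^2/\eta^2\}$, which preserves (A4), and use
Proposition~\ref{prop:unit}. There $K=128/\eta$ and $\sigma=\eta\sqrt\la/3200$.
In both cases \eqref{eq:param} holds for small $\delta$. Every model run in
question then has $k^*\ge N$, where $N$ is the asserted bound.

Run the method with the given rule, and answer all evaluations by $(G,\cA)$. This
produces a model run. Let $S$ consist of the points $w_k$, $k<N$, and of all
points evaluated in computing them. This set is finite. The operator from
Proposition~\ref{prop:interp} gives the same answers on $S$. As the rule is
deterministic, it produces the same $w_k$ and $r_k$ for $k<N$ on this operator.
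This proves (a) and (b).

For (c), let $S$ consist of the final points of all active histories of length
less than $N$ with entries in the given set. Again $S$ is finite, and
Proposition~\ref{prop:interp} applies.
\end{proof}

By (c), if the parameters are restricted to a finite set such as the machine
numbers, then neither randomization nor complete knowledge of $F$ helps in
choosing them.

The operators in Theorem~\ref{th:main} depend on $\delta$. We now remove this
dependence.

\begin{theorem}[A fixed ill-posed problem] \label{th:fixed}
Let $\eta\in(0,1)$. Let a rule be given, as well as a positive function $\psi$
with $\psi(\delta)\to0$ as $\delta\to0$. Then there are an operator $F$
satisfying (A1) -- (A3), locally ill-posed at $x^\star$, and noise levels
$\delta_n\to0$ such that, with $y^{\delta_n}=y$,
$$
k^*(\delta_n)\ \ge\ \psi(\delta_n)\,\delta_n^{-2}\qquad\text{for all }n .
$$
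\end{theorem}
\begin{proof}
For $n\ge1$ put
$$
R_n:=2^{-n}\rho/4,\qquad K_n:=270\rho/(\eps^3R_n),\qquad
\sigma_n:=\min\{C,\sqrt\la\}/(10K_n).
$$
Choose $\delta_n\le1/n$ so small that \eqref{eq:param} holds and
$\psi(\delta_n)\le\exp(-17K_n)(\sigma_nR_n/\tau)^2$. Let $(G_n,\cA_n)$ be the
model with these data on a copy $X_n$ of the model space. By
Proposition~\ref{prop:all}, its runs take at least
$N_n:=\psi(\delta_n)\delta_n^{-2}$ steps.

Let $S_n\subset X_n$ be finite sets, and let $F_n$ be the operators from
Proposition~\ref{prop:interp}. On the Hilbert sum $X=Y=\bigoplus_nX_n$ put
$F:=\bigoplus_nF_n$ and $x^\star:=(R_ne_n)_n$, where $e_n$ is the vector $e$ of
$X_n$. Then $\norm{x^\star}\le\rho/4$ and $F(x^\star)=0$. By \eqref{eq:global}
and $\sigma_n\to0$, the partial sums and their derivatives converge uniformly on
bounded sets. So $F$ is well defined and continuously differentiable. Each
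component of a point of $B$ has norm at most $\rho$. Hence the bound in (A1)
holds blockwise, and (A2) follows by summing squares. The problem is locally
ill-posed because $F(x^\star+te_n)\to0$ for every fixed $t$.

It remains to choose the sets $S_n$, which we do recursively. Suppose that
$F_1,\dots,F_{n-1}$ are fixed. Run the method with noise level $\delta_n$,
answering evaluations by $(F_j,F_j')$ in the blocks $j<n$ and by $(G_j,\cA_j)$ in
the blocks $j\ge n$. All operators $A_k$ are block diagonal, so the $n$-th
components of the iterates form a run of the $n$-th model. Thus
$\norm{r_k}>\tau\delta_n$ for $k<N_n$. Let $Z_n$ be the finite set of the points
$w_k$, $k<N_n$, and of all points evaluated in computing them. Let $S_n$ be the
set of $n$-th components of the points in $Z_1\cup\dots\cup Z_n$.

For every $j\ge n$, the set $S_j$ contains the $j$-th components of the points of
$Z_n$. Hence the final operator $F$ reproduces all answers given on $Z_n$ in the
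$n$-th run, and $k^*(\delta_n)\ge N_n$.
\end{proof}

\begin{remark}[The factor $\psi$ is needed]
Take $\alpha_k\equiv0$, a constant multiplier $\la>qC^2/(1-q)$ with
$q\in(\eta,1)$, and $\tau>(1+\eta)/(q-\eta)$. Let $\bar x_j$ be the iterates for
exact data and $\bar x$ their limit \cite[Theorem~2.9]{LLRW24}. By
\cite[Lemma~2.3 and Proposition~2.11]{LLRW24}, each step before $k^*$ reduces
$\norm{x_k-\bar x}^2$ by at least $C'\delta^2$, with $C'>0$ independent of
$\delta$. Stability \cite[Theorem~2.14]{LLRW24} then gives
$C'\limsup_{\delta\to0}\delta^2k^*\le\norm{\bar x_j-\bar x}^2$ for every $j$. So
the plain LM method has $k^*=o(\delta^{-2})$ on each fixed problem. By
Theorem~\ref{th:fixed}, no rule guarantees more.
\end{remark}

The construction also applies to the heavy-ball method
\begin{equation} \label{eq:HB}
x_{k+1}=x_k+\alpha_kd_k+s_k,\qquad
s_k=-\la_k^{-1}F'(x_k)^*\big(F(x_k)-y^\delta\big),
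\end{equation}
stopped at the first $k^*$ with $\norm{F(x_{k^*})-y^\delta}\le\tau\delta$. This
form includes the method of \cite{JH24} with a quadratic penalty, and nonlinear
conjugate gradient methods with nonnegative coefficients and positive steps.

\begin{corol}[Heavy-ball method] \label{cor:HB}
Let $\eta\in(0,1)$. Consider a rule for \eqref{eq:HB} as in
Definition~\ref{def:rule}, with (A4) weakened to $\la_k>0$ and $\alpha_k\ge0$.
For all small $\delta$ there is a $C^\infty$ operator satisfying (A1) -- (A3) on
which $k^*\ge\exp(-C_3\eta^{-3})\,C^2\rho^2/(\tau\delta)^2$, where $C_3$ is an
absolute constant.
\end{corol}
\begin{proof}
Repeat the construction with $R=\rho/4$, $\sigma=C/2$, $w_k:=x_k$ and
$D_k:=r_k$. A history $h_k$ is now the list
$(\la_0,\alpha_1,\la_1,\dots,\alpha_{k-1},\la_{k-1})$ that determines $x_k$.
Lemma~\ref{lem:step} holds without the last condition in \eqref{eq:param}, which
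served only to bound $D_k-r_k$.

In Lemma~\ref{lem:inj}, the coefficient of $f_{h_k}$ in $m_1(x_{k+1})$ is now
$-\gamma\eps\norm{r_k}/(2\la_k\vp_k)\ne0$. Hence $x_{k+1}$ determines $h_k$ and
$\la_k$, and then $\alpha_kd_k$. It also determines $\alpha_k$ for $k\ge1$,
because the same coefficient shows that $d_k\ne0$. Lemma~\ref{lem:exit} holds
with the half-line $x_n+[0,\infty)d_n$, and Proposition~\ref{prop:interp} is
unchanged.

In the proof of Proposition~\ref{prop:all}, the first inequality in
\eqref{eq:along} gives $\ip{W_k(x_k)}{s_k}\ge0$ for every $\la_k>0$. Then
\eqref{eq:mono} yields $\Psi_{k+1}\ge\alpha_k\Psi_k+\frac34\norm{d_{k+1}}^2$. The
rest of that proof, and the proof of Theorem~\ref{th:main}~(a), are unchanged.
\end{proof}

\subsection{Sharpness of the dependence on $\eta$} \label{ssec:upper}

For $\la=4C^2$, $\eta\le1/10$ and $\tau\ge11$, the next proposition shows that
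Theorem~\ref{th:main}~(b) is sharp up to the logarithm. Its proof uses the
standard energy of accelerated schemes \cite{Nes83,Gul92}. Upper bounds of a
similar form are known for convex minimization with relative gradient errors; see
\cite{VTG26} and the account in \cite[Section~2.3]{VG26}.

\begin{propo} \label{prop:upper}
Let (A1) -- (A3) hold with $0\le\eta\le1/10$. Let $\tau\ge11$,
$\la_k\equiv\la\ge4C^2$, and
$$
\theta_k:=\min\Big\{1+\frac k2,\ \frac1{30\eta^2}\Big\},\qquad
\alpha_k:=\frac{\theta_{k-1}-1}{\theta_k}\in[0,1)\quad(k\ge1),
$$
where $1/0:=\infty$. Then
$$
k^*\ \le\ \max\Big\{\frac{3\sqrt\la\,\rho}{\tau\delta},\
\frac{100\,\eta^2\la\rho^2}{(\tau\delta)^2}\Big\}.
$$
\end{propo}
\begin{proof}
Put $\eta':=\eta/(1-\eta)\le\frac19$. The left-hand side of (A2) is at most
$\eta'\norm{F'(x)(x'-x)}$. Let $p_k:=x_k+\theta_k(w_k-x_k)$. Then
$p_{k+1}=x_k+\theta_kd_{k+1}=p_k+\theta_ks_k$, and therefore $w_k\in[x_k,p_k]$
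and $x_{k+1}\in[x_k,p_{k+1}]$. With $D_k:=r_k+A_ks_k$, define
$$
\varrho_0:=\norm{r_0},\qquad
\varrho_{k+1}:=\norm{D_k}+\eta'\norm{A_ks_k},\qquad
\cE_k:=\la\norm{p_k-x^\star}^2+\theta_k(\theta_k-1)\varrho_k^2 .
$$
We prove by induction on $k\le k^*$ that $x_k,p_k\in B$, that
$\norm{F(x_k)-y^\delta}\le\varrho_k$, and that $\cE_k\le\cE_0\le\la\rho^2/4$.
This is clear for $k=0$. Assume it for some $k<k^*$, and drop the index from
$\theta,w,s,r,A,D$.

Let $m:=r+A(x_k-w)=D-Ad_{k+1}$ and $v:=A(w-x^\star)-r$. Put $a:=\norm{Ad_{k+1}}$
and $b:=\norm{As}$. By \eqref{eq:D} and (A2), we have
$\norm r\le\frac54\norm D$ and
$\norm v\le\eta\norm r+(1+\eta)\delta\le\frac14\norm D$. From $\la s=-A^*D$ we get
\begin{align*}
\la\ip{s}{w-x^\star}&=-\norm D^2-\la\norm s^2-\ip Dv,\\
2\la\ip{s}{w-x_k}&=\norm m^2-\norm D^2-a^2-2\la\norm s^2 .
\end{align*}
Since $p_k-x^\star=(w-x^\star)+(\theta-1)(w-x_k)$ and $\la\norm s^2\ge4b^2$, it
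follows that
$$
\la\norm{p_{k+1}-x^\star}^2-\la\norm{p_k-x^\star}^2\ \le\
\theta(\theta-1)\big(\norm m^2-a^2\big)
-\big(\theta^2+\tfrac\theta2\big)\norm D^2-4\theta^2b^2 .
$$
Next, $\norm m\le\varrho_k+\eta'(a+b)$ by (A2), and $\norm m\le\norm D+a$.
Young's inequality gives
\begin{align*}
\norm m^2-\varrho_k^2&\le2\eta'(a+b)(\norm D+a)\le a^2+2b^2+5\eta'^2\norm D^2,\\
\varrho_{k+1}^2&\le(1+\eta'^2)\norm D^2+2b^2 .
\end{align*}
Using $\theta_{k+1}(\theta_{k+1}-1)\le\theta^2$ and $6\theta\eta'^2\le\frac14$,
we arrive at
\begin{equation} \label{eq:energy}
\cE_{k+1}-\cE_k\ \le\ \theta\big(6\theta\eta'^2-\tfrac12\big)\norm D^2
\ \le\ -\tfrac4{25}\,\theta_k(\tau\delta)^2 .
\end{equation}
Hence $\norm{p_{k+1}-x^\star}\le\rho/2$, so $p_{k+1},x_{k+1}\in B$. Then (A2)
gives $\norm{F(x_{k+1})-y^\delta}\le\varrho_{k+1}$, which completes the induction.

For any integer $1\le n\le k^*$, the concavity of $(\theta_k)$ and
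\eqref{eq:energy} yield
$$
\frac n2\min\Big\{\frac n2,\frac1{30\eta^2}\Big\}\ \le\ \sum_{k<n}\theta_k
\ \le\ \frac{25\,\la\rho^2}{16\,(\tau\delta)^2} ,
$$
and the claim follows.
\end{proof}

\section{Final remarks and conclusions} \label{sec:conclusions}

The order $\delta^{-2}$ in \cite[Proposition~2.13]{LLRW24} is not caused by the
safeguard on the inertial parameters. Under (A1) -- (A4) with $\eta>0$, no rule
in the sense of Definition~\ref{def:rule} improves the exponent, either uniformly
(Theorem~\ref{th:main}) or problem by problem (Theorem~\ref{th:fixed}). Inertia
can improve the constant. For $\alpha_k\in[0,1]$ and in the regime of
Section~\ref{ssec:upper}, the best constant is of order $\eta^2$ up to a factor
$\log(2/\eta)$. We have not closed this logarithmic gap. For unbounded inertia
our constant is exponentially small in $\eta^{-3}$, and we do not claim that this
dependence is sharp.

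The lower bounds do not cover negative inertial parameters, exact line searches,
or methods with longer memory. Nor do they cover multipliers tending to zero, as
allowed in Hanke's scheme \cite{Han97}. Finally, our construction gives no control
of the modulus of continuity of $F'$, which (A1) does not require. The results
therefore leave open what inertia can achieve under a quantitative smoothness
assumption on $F'$.

\end{document}
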